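# DANTZIG'S RULE WITH THE BEST FIXED ARC LENGTHS SOLVES THE MAXIMUM FLOW PROBLEM IN $2^{n^{1/2+o(1)}}$ PIVOTS IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

In the linear program for the maximum flow problem all candidate arcs have the same reduced cost, so a pivot rule is a way of breaking ties. We ask whether these ties can be broken once and for all, by perturbing the objective with positive arc lengths chosen without knowing the capacities, and then running Dantzig's rule from a shortest path tree. We prove that on the complete network with $n$ nodes *every* generic choice of lengths needs $2^{\Omega(\sqrt n)}$ pivots for some capacities. Conversely, every network has lengths for which $2^{O(\sqrt{n\log n})}$ pivots suffice for all capacities. For independent uniform lengths on the complete network, the worst case over capacities is $2^{\Theta(\sqrt{n\log n})}$ with high probability. The lower bounds also apply to the successive shortest path method.

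*Key words:* Simplex method, maximum flow, perturbation, successive shortest paths, shadow vertex rule.

## 1. Introduction

The maximum flow problem is one of the few linear programs for which a simple polynomial pivot rule is known. Goldfarb and Hao [8] showed that $nm$ primal pivots suffice on a network with $n$ nodes and $m$ arcs if the entering arc is always a candidate closest to the source. Goldberg, Grigoriadis and Tarjan [7] implemented this rule in $O(nm\log n)$ time, and Orlin [11] later found a polynomial rule for minimum cost flows. The rule of [8] never looks at the size of a capacity. It does, however, rely on distance labels that change during the computation.

Ties for the *leaving* arc need no such labels. As is recalled in [8, Section 7], they can be settled by Cunningham's fixed perturbation of the right-hand side [3]. The corresponding device for the *entering* arc is a fixed perturbation of the objective: give each arc a length, and prefer the candidate whose augmenting path is shortest. This is Dantzig's rule on the perturbed problem. Started from a shortest path tree, it is also the parametric, or shadow vertex, rule of Gass and Saaty [6] and a form of the successive shortest path method.

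Zadeh [12] showed that some lengths and capacities make this method exponential; see also Disser and Skutella [4]. But in a maximum flow problem the lengths are ours to choose. Brunsch, Cornelissen, Manthey, Röglin and Rösner [2] proved that, for any fixed capacities, independent lengths in $[0,1]$ with densities at most $\kappa$ give $O(nm\kappa)$ augmentations in expectation. So for each capacity vector most lengths are good. This contrasts with general polytopes, on which Black and Xue [1] have shown that every shadow path can be exponentially long.

Our purpose is to determine whether *one* choice of lengths can be good for all capacities. We have not found this question in the literature. The answer is no, although the best lengths are far better than Zadeh's. On the complete network, every generic positive length function admits capacities that force $2^{\Omega(\sqrt n)}$ pivots. On any network, random lengths guarantee $2^{O(\sqrt{n\log n})}$ pivots for all capacities at once, and explicit lengths guarantee $2^{O(\sqrt n\log n)}$. A factor $\sqrt{\log n}$ remains between the exponents for the best lengths. For uniform random lengths we close this gap.

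For the lower bound we must find a network like Zadeh's inside an arbitrary system of lengths. This requires many disjoint paths whose signed lengths agree to exponentially high precision. The closest result we know is that of Kane, Lovett and Rao [10]: a labeling of $K_{n,n}$ by an abelian group of order less than $2^{n/2-2}$ has a cycle with signed sum zero. That theorem gives one cycle, whereas we need nested cycles at many scales, with no bound on the range of the lengths. We combine the Fourier treatment of concentration functions, due to Esseen, with the method of counting walks and discarding those that repeat a node, as used by Janzer [9].

The paper is organized as follows. Section 2 states the algorithm, and Section 3 proves the upper bounds. Section 4 shows how to find paths of nearly prescribed length. Section 5 assembles such paths and proves the main lower bound. Random lengths are treated in Section 6, and Section 7 contains some observations.

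## 2. Preliminaries

Let $G=(N,A)$ be a directed graph without loops or parallel arcs, with $n$ nodes and $m$ arcs, a source $s$, a sink $t$, and capacities $c_a>0$. We assume that no arc enters $s$ or leaves $t$, and that every node is reachable from $s$. The *complete network* has all arcs $(u,v)$ with $u\ne v$, $u\ne t$ and $v\ne s$.

A *length function* assigns a number $\ell_a>0$ to each arc. Paths and cycles are simple and may use arcs in either direction. A forward arc contributes $\ell_a$ to their length, and a backward arc contributes $-\ell_a$. We call $\ell$ *generic* if no cycle has length zero.

Add a return arc $(t,s)$ without bounds, and for small $\varepsilon>0$ consider

$$\text{maximize }\ x_{t,s}-\varepsilon\sum_{a\in A}\ell_ax_a\quad\text{subject to flow conservation and } 0\le x_a\le c_a\ \ (a\in A). \tag{1}$$

Following [8], let $x^i$ and $T_i$ be the flow and the basis tree before pivot $i$. Deleting $(t,s)$ splits $T_i$ into trees $S_i\ni s$ and $Z_i\ni t$. The *candidate set* $C_i$ consists of the empty arcs from $S_i$ to $Z_i$ and the full arcs from $Z_i$ to $S_i$. A candidate joins the two trees and so determines an $s$–$t$ path. Its reduced cost in (1) is $1$ minus $\varepsilon$ times the length of that path. Hence Dantzig's rule takes the following form.

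**Algorithm 1.**

*Step 0.* Find a tree $R_0$ of shortest directed paths from $s$. Obtain $T_1$ by replacing its arc into $t$ by $(t,s)$. Set $x^1=0$ and $i=1$.

*Step 1.* If $C_i=\emptyset$, stop; $x^i$ is a maximum flow.

*Step 2.* Choose $p_i\in C_i$ so that the $s$–$t$ path in the tree $R_i=(T_i\setminus\{(t,s)\})\cup\{p_i\}$ is as short as possible. Pivot with in-arc $p_i$, increase $i$ by one, and go to Step 1.

The out-arc is chosen as in [3]. Give every node other than $s$ a sufficiently small demand $\eta>0$, supplied by $s$, and call the resulting polyhedron $\mathcal P_\eta$. The first basis is feasible for it. The flow on a basic arc of $A$ is a signed sum of capacities plus a nonzero multiple of $\eta$, so $\mathcal P_\eta$ is nondegenerate. Thus the pivots visit distinct vertices of $\mathcal P_\eta$.

Let $\Pi(\ell)$ be the largest number of pivots over all positive capacities and all ways of breaking ties in Steps 0 and 2. Let $F(\lambda)$ be the least value of $\sum_a\ell_ax_a$ over flows of value $\lambda$. This *cost curve* is convex and piecewise linear. Finally, let $\pi_i(v)$ be the length of the path from $s$ to $v$ in $R_i$, and put $D_i=\pi_i(t)$. The following facts are standard.

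**Lemma 1.** (a) *For all $i\ge1$ and $v\in N$ we have $0\le\pi_i(v)-\pi_{i-1}(v)\le D_i-D_{i-1}$.*

(b) *Every slope of $F$ is one of the $D_i$. Hence the number of pivots is at least the number of distinct slopes of $F$.*

**Proof.** The *reduced length* of $(u,v)$ with respect to $\pi$ is $\ell_{u,v}+\pi(u)-\pi(v)$. Suppose that, with respect to $\pi_{i-1}$, it is zero on $T_i\setminus\{(t,s)\}$, nonnegative on empty nonbasic arcs, and nonpositive on full nonbasic arcs. This is true for $i=1$.

The path determined by a candidate has length $D_{i-1}$ plus the absolute value of the candidate's reduced length. So $D_i-D_{i-1}$ is the least such absolute value, and $\pi_i$ arises from $\pi_{i-1}$ by adding this amount on $Z_i$. This proves (a). The sign conditions are preserved, and they hold for the next basis because the out-arc has reduced length zero.

By complementary slackness, every flow on the segment from $x^i$ to $x^{i+1}$ has least cost for its value. The cost grows at rate $D_i$ along this segment, which proves (b). $\square$

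## 3. Lengths that are subexponential for all capacities

As in [2], we divide the range of the $D_i$ into short intervals. Here we bound the number of pivots in one interval by a quantity that does not depend on the capacities.

**Lemma 2.** *Let all lengths be at most $L$, and let $\tau>0$. Suppose that every spanning tree of $G$ has at most $r$ nontree arcs whose fundamental cycles have length in $[-\tau,\tau]$. Then*

$$\Pi(\ell)\le (nL/\tau+1)\,64^{\,r+1}.$$

**Proof.** Group the pivots according to $\lfloor D_i/\tau\rfloor$. There are at most $nL/\tau+1$ groups, each consisting of consecutive pivots.

Let $i$ be the first pivot of a group and $j$ any pivot in it. By Lemma 1, $0\le\pi_j(v)-\pi_i(v)\le\tau$ for all $v$. The arc $p_j$ has reduced length zero with respect to $\pi_j$, so its reduced length with respect to $\pi_i$ lies in $[-\tau,\tau]$. For an arc outside $R_i$, this reduced length is the length of its fundamental cycle. Therefore all bases of the group lie in a graph $H$ made of $R_i$, the arc $(t,s)$, and at most $r$ other arcs. The pivots of the group lead to distinct vertices of one face of $\mathcal P_\eta$, on which every arc outside $H$ is fixed at a bound.

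Repeatedly delete nodes of degree one from $H$ and suppress nodes of degree two. What remains is a single loop or has minimum degree at least three. Since $H$ has at most $r+1$ independent cycles, at most $3(r+1)$ edges remain. On our face the flow on a deleted arc is constant, and the flows on the arcs merged into one edge are affine functions of one variable. The face is therefore cut out of an affine space by at most $6(r+1)$ inequalities. It has at most $2^{6(r+1)}$ vertices. $\square$

**Theorem 1.** (a) *If the lengths are independent, lie in $(0,1]$, and have densities at most $\kappa$, then with probability at least $1-2^{-n}$,*

$$\Pi(\ell)\le\kappa\,2^{O(\sqrt{n\log(2+m/n)})}.$$

(b) *Integer lengths with $\Pi(\ell)\le 2^{O(\sqrt n\log n)}$ can be computed from $G$ in polynomial time.*

**Proof.** (a) Put

$$r+1=\Big\lceil\sqrt{n+\log_2\tbinom m{n-1}}\,\Big\rceil,\qquad \tau=\frac{2^{-(r+1)}}{2m\kappa}.$$

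Fix a spanning tree and $r+1$ other arcs. Conditioning on the lengths in the tree shows that all $r+1$ fundamental cycles have length in $[-\tau,\tau]$ with probability at most $(2\tau\kappa)^{r+1}$. So the hypothesis of Lemma 2 fails with probability at most

$$\tbinom m{n-1}m^{r+1}(2\tau\kappa)^{r+1}=\tbinom m{n-1}2^{-(r+1)^2}\le2^{-n}.$$

Since $\log\binom m{n-1}=O(n\log(2+m/n))$, the bound follows.

(b) We exclude short cycles of length zero and then use the sparsity of graphs of large girth, an idea that we take from Fenner, Gurjar and Thierauf [5]. Number the arcs $1,\dots,m$, choose a prime $p$ with $m<p\le2m$, and let $k=\lceil\sqrt n\rceil$. Define

$$\ell_j=\sum_{h=0}^{k-1}(j^h\bmod p)\,(kp)^h .$$

Suppose that a cycle with at most $k$ arcs has length zero. For each $h$, the signed sum of the digits $j^h\bmod p$ along it has absolute value less than $kp$. All these sums must therefore vanish. This is impossible, because a Vandermonde matrix is nonsingular modulo $p$.

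Now let a spanning tree have $r$ nontree arcs whose fundamental cycles have length zero. Every cycle in the union of the tree and these arcs has length zero, and hence has more than $k$ arcs. We claim that $r=O(\sqrt n\log n)$. It suffices to consider $4\le r\le n$.

Let $q=\lceil4n/r\rceil$, root the tree, and classify its arcs by depth modulo $q$. Deleting the smallest class leaves at most $r/2$ subtrees, each of height less than $q$. Contract them. The $r$ nontree arcs then form a multigraph with at least twice as many edges as nodes. It has a subgraph of minimum degree at least three, and so a cycle with $O(\log n)$ edges. This lifts to a cycle with $O(q\log n)$ arcs. Thus $k=O((n/r)\log n)$, as claimed. Apply Lemma 2 with $\tau=1/2$ and $L=(kp)^k$. $\square$

## 4. Paths of nearly prescribed length

In this section $V$ is a set of $\nu$ nodes and $g$ is any real function on $V\times V$ with $g(u,v)=-g(v,u)$. For a walk $W$, let $g(W)$ be the sum of $g$ over its steps. Fix an even integer $k\ge8$ with $1000k^2\le\nu$. Call $Y\subseteq V$ *large* if $|Y|\ge\nu/2$.

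Let $\Lambda(x)=\max\{0,1-|x|\}$. For $\delta>0$ we have

$$\Lambda(x/\delta)=\int e^{\mathrm i\theta x}f_\delta(\theta)\,d\theta,\qquad f_\delta(\theta)=\frac{1-\cos\delta\theta}{\pi\delta\theta^2},$$

and $f_\delta$ is a probability density. Let $M=M_Y(\theta)$ be the Hermitian matrix with entries $e^{\mathrm i\theta g(u,v)}/|Y|$ for $u,v\in Y$. Let $\rho_Y(\theta)\in(0,1]$ be its operator norm. Define

$$\mu_j(Y,\delta)=\int\rho_Y(\theta)^jf_\delta(\theta)\,d\theta,\qquad \Phi(Y,\delta)=\mu_k(Y,\delta).$$

The quantity $\Phi$ bounds the concentration of the length of a random walk at scale $\delta$. It will serve as our measure of progress.

**Lemma 3.** (a) *$\Phi(Y,\delta)$ is continuous in $\delta$ and tends to $1$ as $\delta\to\infty$.*

(b) $\Phi(Y,6\delta)\le6\,\Phi(Y,\delta)$.

(c) *If $Y'\subseteq Y$ is large and $|Y\setminus Y'|\le5k$, then $\Phi(Y',\delta)\le2\,\Phi(Y,\delta)$.*

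**Proof.** For (a), write $\Phi=\int\rho_Y(\theta/\delta)^kf_1(\theta)\,d\theta$ and note that $\rho_Y$ is continuous with $\rho_Y(0)=1$. For (b), the inequality $|\sin6x|\le6|\sin x|$ gives $f_{6\delta}\le6f_\delta$. For (c), $M_{Y'}$ is a rescaled principal submatrix of $M_Y$, so

$$\rho_{Y'}\le(|Y|/|Y'|)\,\rho_Y. \tag{2}$$

Moreover $(|Y|/|Y'|)^k\le\exp(5k^2/|Y'|)\le2$. $\square$

Fix $(Y,\delta)$ for the rest of the section. For $u\in V$, let $a_u$ be the unit row vector with entries $e^{\mathrm i\theta g(u,y)}/\sqrt{|Y|}$, $y\in Y$. Let $W$ be a walk from $u$ to $v$ with $j\ge2$ steps, whose interior nodes are independent and uniform in $Y$. Then

$$\mathbb E\,e^{\mathrm i\theta g(W)}=a_uM^{j-2}a_v^*,\qquad\text{so}\qquad\big|\mathbb E\,e^{\mathrm i\theta g(W)}\big|\le\rho_Y^{\,j-2}. \tag{3}$$

The inequality holds trivially for $j=1$ as well. Taking $j=k+2$, define

$$K(u,v,z)=\mathbb E\,\Lambda\Big(\frac{g(W)-z}{\delta}\Big)=\int e^{-\mathrm i\theta z}\,a_uM^ka_v^*\,f_\delta(\theta)\,d\theta. \tag{4}$$

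Thus $0\le K\le\Phi$, and reversing the walk gives $K(v,u,-z)=K(u,v,z)$.

**Definition 1.** The pair $(Y,\delta)$ is *steady* if $\mu_{k+4}\ge0.999\,\mu_{k-4}$. A triple of nodes $(u,b,v)$ is *popular* if

$$K\big(u,v,\;g(u,b)+g(b,v)\big)\ge\tfrac78\Phi .$$

A node $u$ is *good* if $(u,b,v)$ is popular for at least nine tenths of the pairs $(b,v)\in Y^2$.

Since $\mu_j$ is nonincreasing in $j$, a steady pair has $\mu_{k+4}\ge0.999\,\Phi$ and $\mu_{k-4}\le2\Phi$.

**Lemma 4.** (a) *If $K(u,v,z)$ and $K(v,v',z')$ are both at least $\frac78\Phi$, then $K(u,v',z+z')\ge\frac12\Phi$.*

(b) *If $(Y,\delta)$ is steady, then at most a fraction $0.008$ of the triples in $Y^3$ are not popular, and at most a fraction $0.08$ of the nodes of $Y$ are not good.*

**Proof.** (a) Regard $\xi_{u,z}(\theta)=e^{\mathrm i\theta z}a_uM^{k/2}$ as a vector-valued function in $L^2(f_\delta)$. By (4), $\langle\xi_{u,z},\xi_{v,z'}\rangle=K(u,v,z'-z)$. In particular all these vectors have squared norm at most $\Phi$. The inner product of $\xi_{u,0}+\xi_{v',z+z'}$ with $\xi_{v,z}$ is at least $\frac74\Phi$. By the Cauchy–Schwarz inequality,

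$$\tfrac{49}{16}\Phi\le\|\xi_{u,0}+\xi_{v',z+z'}\|^2\le2\Phi+2K(u,v',z+z').$$

(b) Choose $u,b,v$ independently and uniformly from $Y$. Following $W$ by the steps $v\to b\to u$ gives a uniformly random closed walk with $k+4$ steps. Since $k$ is even, the mean of $K(u,v,g(u,b)+g(b,v))$ is

$$\int\operatorname{tr}(M^{k+4})\,f_\delta\,d\theta\ \ge\ \mu_{k+4}\ \ge\ 0.999\,\Phi .$$

Markov's inequality, applied to $\Phi-K\ge0$, gives the first bound. The second follows from the first. $\square$

The next lemma turns walks into paths. It also lets us avoid a short interval of lengths.

**Lemma 5.** *Let $Y$ be large and $(Y,\delta)$ steady. Let $u\ne v$ and $K(u,v,z)\ge\frac12\Phi(Y,\delta)$, and let $X$ be a set of at most $12k$ nodes.*

(a) *There is a path $P$ from $u$ to $v$ with $k+1$ interior nodes, all in $Y\setminus X$, such that $|g(P)-z|<\delta$.*

(b) *If $\Phi(Y,2w)\le\frac1{16}\Phi(Y,\delta)$, then we may also require that $g(P)$ lie outside any one prescribed interval $[z'-w,z'+w]$.*

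**Proof.** Give each walk $W$ in (4) a weight equal to its probability times $\Lambda((g(W)-z)/\delta)$. The total weight is at least $\frac12\Phi$.

Condition on the values of one or two interior nodes. The walk then splits into at most three independent walks with $k+2$ steps in all. By (3), the conditional expectation of $\Lambda((g(W)-z)/\delta)$ is at most $\mu_{k-4}\le2\Phi$. So the walks that repeat an interior node, or have one in $X\cup\{u,v\}$, have total weight at most

$$\frac{\binom{k+1}2+(k+1)(12k+2)}{|Y|}\cdot2\Phi\ \le\ \frac{15k^2}{500k^2}\cdot2\Phi\ <\ \tfrac18\Phi .$$

For (b), apply (4) at scale $2w$ to obtain

$$\Pr\big(|g(W)-z'|\le w\big)\le2\,\mathbb E\,\Lambda\Big(\frac{g(W)-z'}{2w}\Big)\le2\,\Phi(Y,2w)\le\tfrac18\Phi(Y,\delta).$$

In both cases some walk of positive weight remains, and it is the required path. $\square$

## 5. Every length function has bad capacities

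We keep the notation of Section 4. It is convenient to allow lower bounds on the flows at first, and to remove them in Lemma 8.

**Definition 2.** A *gadget* is a connected graph $H$ on a subset of $V$, with two terminals $u\ne v$. Each edge $yy'$ carries a flow $x(y,y')=-x(y',y)$, restricted to a compact interval of positive length, at cost $g(y,y')x(y,y')$. Flow is conserved except at the terminals, and the feasible values of a flow from $u$ to $v$ must form an interval $[0,\beta]$ with $\beta>0$. The *slopes* of the gadget are the distinct slopes of its cost curve $F_H$.

A gadget can be *reversed*. Exchange its terminals, and then shift the bounds by a flow of $\beta$ units along a path from $v$ to $u$. The feasible values again form $[0,\beta]$, and the slopes change sign.

The next lemma is the doubling step of the networks in [12] and [4], stated for arbitrary lengths.

**Lemma 6.** *Let $H$ be a gadget with terminals $u,v$ and $J$ slopes, all in $[z-w,z+w]$. For $h=1,2$, let $P_h$ be a path from $u$ to a new node $y_h$, and let $Q_h$ be a path from $y_h$ to $v$. Suppose that $P_1Q_1$ and $P_2Q_2$ are paths whose interiors are disjoint from each other and from $H$. Put $\gamma_h=g(P_h)+g(Q_h)$.*

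*If $\gamma_1,\gamma_2$ are both greater than $z+w$, or both less than $z-w$, then the union can be made a gadget with terminals $y_1,y_2$ and $2J$ slopes. These slopes are*

$$\sigma-g(P_1)-g(Q_2)\quad\text{and}\quad g(Q_1)+g(P_2)-\sigma, \tag{5}$$

*where $\sigma$ ranges over the slopes of $H$.*

**Proof.** Reversing $H$ turns the second case into the first and exchanges the two expressions in (5). So let $\gamma_1,\gamma_2>z+w$. Direct the four paths away from $y_1$ and toward $y_2$, and give their edges the bounds $[0,\beta]$.

Let $\alpha_1$ and $\alpha_2$ be the flows on $Q_1$ and $P_2$, and let $\lambda$ be the total value. Then $H$ carries $\lambda-\alpha_1-\alpha_2$, while $P_1$ and $Q_2$ carry $\lambda-\alpha_1$ and $\lambda-\alpha_2$. The constraints reduce to $\alpha_1,\alpha_2\ge\max\{0,\lambda-\beta\}$ and $\alpha_1+\alpha_2\le\lambda$. They are feasible exactly when $0\le\lambda\le2\beta$. The cost is

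$$-\big(g(P_1)+g(Q_2)\big)\lambda+F_H(\lambda-\alpha_1-\alpha_2)+\gamma_1\alpha_1+\gamma_2\alpha_2 .$$

Each $\gamma_h$ exceeds every slope of $F_H$, so the minimum is at $\alpha_1=\alpha_2=\max\{0,\lambda-\beta\}$. Thus the flow through $H$ rises from $0$ to $\beta$ and then falls back to $0$, which gives (5). The slopes are distinct because $\gamma_1+\gamma_2-\sigma>z+w$. $\square$

We now iterate this step. Each stage multiplies $\Phi$ by a constant, so the number of stages is proportional to $\log(1/\Phi)$ at the initial scale, provided that enough nodes remain.

**Lemma 7.** *Let $\varphi,w_0>0$ satisfy $\Phi(V,2w_0)\le\varphi$. Suppose that $(Y,\delta)$ is steady whenever $Y$ is large, $\delta\ge w_0$ and $\Phi(Y,\delta)\ge\varphi$. If $d\ge0$ is an integer with*

$$200^{d+1}\varphi<1\quad\text{and}\quad10k(d+1)\le\nu,$$

*then there is a gadget with $2^d$ slopes.*

**Proof.** We construct graphs $H_0\subset H_1\subset\dots\subset H_d$, where $H_0$ has three nodes and each stage adds at most $5k$ nodes. Put $Y_0=V$, and let $Y_{j+1}$ be the set of nodes outside $H_j$. All these sets are large. At stage $j$, the graph $H_j$ is a gadget with terminals $u,v$, and there are numbers $z$, $w_j\ge w_0$ and $\delta_j\ge2w_j$ such that:

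(i) $H_j$ has $2^j$ slopes, all in $[z-w_j,z+w_j]$;

(ii) $\Phi(Y_j,\delta_j)=200^{j+1}\varphi$ and $\Phi(Y_j,2w_j)\le\frac1{16}\Phi(Y_j,\delta_j)$;

(iii) with respect to $(Y_j,\delta_j)$, the node $u$ is good and $K(u,v,z)\ge\frac78\Phi$.

By (ii) and the hypothesis, $(Y_j,\delta_j)$ is steady.

For $j=0$, Lemma 3(a) gives $\delta_0$. By Lemma 4(b) there is a popular triple $(u,b,v)$ of distinct nodes with $u$ good. Let $H_0$ be the path $u,b,v$ with bounds $[0,1]$, and let $z=g(u,b)+g(b,v)$.

Suppose that stage $j<d$ is complete. Put $w_{j+1}=3\delta_j$. By Lemma 3(b) and (c),

$$\Phi(Y_{j+1},2w_{j+1})\le12\,\Phi(Y_j,\delta_j)\le\tfrac1{16}\,200^{j+2}\varphi .$$

Lemma 3(a) therefore gives $\delta_{j+1}\ge2w_{j+1}$ satisfying (ii).

Choose $b,y_1,y_2,y_3$ independently and uniformly from $Y_{j+1}$. We require that the $y_h$ be distinct and that:

- each triple $(u,b,y_h)$ be popular for $(Y_j,\delta_j)$;
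- each node $y_h$ be good for $(Y_{j+1},\delta_{j+1})$;
- each triple $(y_h,b,y_{h'})$ with $h<h'$ be popular for $(Y_{j+1},\delta_{j+1})$.

Since $u$ is good, each condition of the first kind fails with probability at most $0.1(|Y_j|/|Y_{j+1}|)^2\le0.11$. By Lemma 4(b), the total probability of failure is at most

$$3(0.11+0.08+0.008)+3/|Y_{j+1}|<1.$$

Fix a successful choice, and put $z_h=g(u,b)+g(b,y_h)$. With respect to $(Y_j,\delta_j)$, we have $K(u,y_h,z_h)=K(y_h,u,-z_h)\ge\frac78\Phi$. Hence $K(y_h,v,z-z_h)\ge\frac12\Phi$ by (iii) and Lemma 4(a).

Apply Lemma 5 six times to $(Y_j,\delta_j)$. Each time, let $X$ consist of the nodes of $H_j$ in $Y_j$, the three nodes $y_h$, and the interiors of the paths already chosen. Then $|X|\le5k+3+5(k+1)\le12k$. We obtain paths $P_h$ from $u$ to $y_h$ and $Q_h$ from $y_h$ to $v$ with

$$|g(P_h)-z_h|<\delta_j,\qquad|g(Q_h)-(z-z_h)|<\delta_j .$$

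We choose $Q_h$ after $P_h$, and use Lemma 5(b) to ensure that $g(P_h)+g(Q_h)\notin[z-w_j,z+w_j]$.

Two of these three sums lie on the same side of the interval. Say that they are the first two, and discard $P_3$ and $Q_3$. Lemma 6 gives a gadget $H_{j+1}$ with terminals $y_1,y_2$ and $2^{j+1}$ slopes. It has $4k+6\le5k$ new nodes. By (5), its slopes are within $w_j+2\delta_j\le w_{j+1}$ of

$$z_2-z_1=g(y_1,b)+g(b,y_2).$$

Taking this number as the new $z$ gives (i), and our choice of $b,y_1,y_2$ gives (iii). $\square$

It remains to place a gadget in the complete network. Order the nodes of $N\setminus\{s,t\}$, and from now on let

$$g(y,y')=\ell_{y,y'}=-g(y',y)\quad\text{for }y<y',\qquad g(y,y)=0. \tag{6}$$

**Lemma 8.** *Let $n\ge240$ and let $\ell$ be a length function on the complete network. There is a set $V\subseteq N\setminus\{s,t\}$ with $|V|\ge n/6$ and the following property. If some gadget on $V$ has $J$ slopes, then there are positive capacities for which $F$ has at least $J$ slopes.*

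**Proof.** Choose $s_0\notin\{s,t\}$ maximizing $\ell_{s,s_0}$, and then $t_0\notin\{s,t,s_0\}$ maximizing $\ell_{t_0,t}$. Remove these four nodes. Put $q=\lceil n/5\rceil$. Select a longest remaining arc and remove its ends, and do this $2q$ times. Let $V$ be the set of nodes left over, so that $n/6\le|V|\le q$. If $L$ is the largest length of an arc within $V$, then every selected arc has length at least $L$.

Let $H$ be a gadget on $V$ with terminals $u,v$. Form a directed path $P_s$ from $s$ through $s_0$ and $q$ of the selected arcs to $u$. Form a directed path $P_t$ from $v$ through the other $q$ selected arcs and $t_0$ to $t$. Then

$$\ell(P_s)>\ell_{s,y}+qL,\qquad\ell(P_t)>\ell_{y,t}+qL\qquad(y\in V). \tag{7}$$

Give the arcs of these two paths capacity $\beta$.

Represent each edge of $H$ by the arc $(y,y')$ with $y<y'$. Subtract its lower bound from its flow, and let its capacity be the difference of its bounds. Let $\Delta(y)$ be the net inflow at $y$ of the vector of lower bounds. Give $(s,y)$ capacity $\Delta(y)$ when $\Delta(y)>0$, and give $(y,t)$ capacity $-\Delta(y)$ when $\Delta(y)<0$. Call these the *side arcs*, and let $E$ be the sum of the positive $\Delta(y)$. For the moment give all other arcs capacity zero.

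For $0\le\lambda\le\beta$, the flows of value $E+\lambda$ that fill all side arcs correspond exactly to the gadget flows of value $\lambda$. Let $x'$ be one of them, and let $x$ be a cheapest flow of value $E+\lambda$. We claim that $x$ also fills the side arcs.

If not, decompose the circulation $x'-x$ into cycles that agree with it in sign. One of them passes through $s$ or $t$. Since $x'-x\ge0$ on the side arcs, a cycle through $s$ uses one side arc forward and all of $P_s$ backward, and similarly at $t$. Its other arcs lie within $V$. By (7) its length is less than $-qL+|V|L\le0$. Augmenting $x$ along it lowers the cost, a contradiction. Consequently,

$$F(E+\lambda)=\text{constant}+\big(\ell(P_s)+\ell(P_t)\big)\lambda+F_H(\lambda)\qquad(0\le\lambda\le\beta).$$

Finally, raise the zero capacities to a small positive number. As this number tends to zero, the cost curves converge pointwise on $[E,E+\beta]$, by compactness. By convexity, their slopes at the midpoints of the $J$ linear pieces converge to the $J$ distinct slopes of those pieces. So a small enough number leaves at least $J$ slopes. $\square$

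**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds on the complete network for all sufficiently large $n$.*

(a) *For every generic length function there are positive capacities for which $F$ has at least $2^{c_0\sqrt n}$ slopes. With these capacities Algorithm 1 makes at least $2^{c_0\sqrt n}$ pivots.*

(b) *For every length function, $\Pi(\ell)\ge2^{c_0\sqrt n}$.*

**Proof.** (a) Take $V$ from Lemma 8. Let $k$ be the largest even integer with $1000k^2\le\nu$, and put $\varphi=e^{-k/8000}$. Jensen's inequality gives $\mu_{k+4}\ge\Phi^{1+4/k}$ and $\mu_{k-4}\le\Phi^{1-4/k}$. Hence, whenever $\Phi(Y,\delta)\ge\varphi$,

$$\mu_{k+4}/\mu_{k-4}\ge\Phi^{8/k}\ge e^{-1/1000}\ge0.999,$$

and $(Y,\delta)$ is steady.

Since $\ell$ is generic, we can choose $w_0>0$ such that $|g(C)|\ge2w_0$ for every cycle $C$ on three or more nodes of $V$. Suppose that $\Phi(V,2w_0)\ge\varphi$. Then $(V,2w_0)$ is steady, so by Lemma 4(b) it has a popular triple $(u,b,v)$ of distinct nodes. Lemma 5(a) with $X=\{b\}$ gives a path which, followed by $v\to b\to u$, is a cycle $C$ with $|g(C)|<2w_0$. This contradiction shows that $\Phi(V,2w_0)<\varphi$.

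For large $n$, Lemma 7 now applies with $d=\lfloor k/50000\rfloor=\Omega(\sqrt n)$. Lemmas 8 and 1(b) complete the proof of (a).

(b) Choose a generic $\ell'$ so close to $\ell$ that every strict inequality between the $\ell$-lengths of two paths persists. A run of Algorithm 1 for $\ell'$ is then also a run for $\ell$. Apply (a) to $\ell'$. $\square$

## 6. The exact exponent for random lengths

For random lengths, steadiness persists down to much smaller values of $\Phi$. This allows shorter paths and more stages.

**Theorem 3.** *Let the lengths on the complete network be independent and uniform in $(0,1]$. With probability tending to one,*

$$\Pi(\ell)=2^{\Theta(\sqrt{n\log n})},$$

*and there are positive capacities for which $F$ has $2^{\Omega(\sqrt{n\log n})}$ slopes.*

**Proof.** The upper bound is Theorem 1(a). For the lower bound, let $k$ be the largest even integer not exceeding $\sqrt{n/\log n}$, and put

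$$j=k-4,\qquad\varphi=n^{-k/20},\qquad w_0=\varphi^2 .$$

Let $U=N\setminus\{s,t\}$, with $g$ as in (6). Throughout, $n$ is large.

We first bound $\rho_U(\theta)$ for $|\theta|>n$. Since $j$ is even, $\rho_U^{\,j}$ is at most $\operatorname{tr}M_U^j$. This trace is the mean of $e^{\mathrm i\theta g(W)}$ over uniformly random closed walks $W$ with $j$ steps in $U$.

The probability that at least $j/8$ positions of $W$ repeat an earlier node is at most $2^j(j/|U|)^{j/8}\le2^jn^{-j/16}$. In any other walk, fewer than $j/4$ positions hold a node that occurs more than once. So at least $j/2$ steps join two nodes that occur only once. The arc of such a step is used only once, and averaging over its length contributes a factor of modulus at most $2/|\theta|$. Therefore

$$\mathbb E_\ell\,\rho_U(\theta)^j\le2^jn^{-j/16}+(2/n)^{j/2}\le n^{-k/17}\qquad(|\theta|>n).$$

For all $\delta\ge w_0$ we have $f_\delta(\theta)\le\omega(\theta):=\min\{1/|\theta|,\,1/(w_0\theta^2)\}$. Also $\int_{|\theta|>n}\omega\,d\theta=O(k\log n)$. By Markov's inequality, with probability tending to one,

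$$12^k\int_{|\theta|>n}\rho_U^{\,j}\,\omega\,d\theta\le\varphi/n .$$

Fix such lengths, and take $V$ from Lemma 8. Every large $Y\subseteq V$ has at least $n/12$ nodes, so $\rho_Y\le12\rho_U$ as in (2). Hence

$$\int_{|\theta|>n}\rho_Y^{\,k-4}f_\delta\,d\theta\le\varphi/n\qquad(Y\text{ large},\ \delta\ge w_0). \tag{8}$$

Since $f_\delta\le\delta/2\pi$, we also have

$$\int_{|\theta|\le n}f_\delta\,d\theta\le\min\{1,n\delta\}. \tag{9}$$

Together, (8) and (9) give $\Phi(V,2w_0)\le\varphi/n+2nw_0\le\varphi$.

Now let $Y$ be large, $\delta\ge w_0$ and $\Phi=\Phi(Y,\delta)\ge\varphi$. We show that $(Y,\delta)$ is steady. For $|\theta|\le1/k$, testing $M_Y$ on the constant vector and using $|g|\le1$ gives $\rho_Y\ge1-1/(2k^2)$, so that $\rho_Y^k\ge\frac12$. The density $f_1$ is bounded below on $[-1,1]$, and therefore $\Phi=\Omega(\min\{1,\delta/k\})$. Thus the right-hand side of (9) is $O(nk)\Phi$.

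Write $\mu_{k-4}-\mu_{k+4}=\int\rho_Y^{k-4}(1-\rho_Y^8)f_\delta\,d\theta$. Split this integral into the part where $\rho_Y\ge1-10^{-5}$, the remaining part with $|\theta|>n$, and the remaining part with $|\theta|\le n$. By (8) and (9),

$$\mu_{k-4}-\mu_{k+4}\le8\cdot10^{-5}\mu_{k-4}+\Phi/n+(1-10^{-5})^{k-4}\,O(nk)\,\Phi\le0.001\,\mu_{k-4}.$$

So $(Y,\delta)$ is steady. Lemma 7 applies with

$$d=\Omega(\min\{k\log n,\;n/k\})=\Omega(\sqrt{n\log n}),$$

and Lemmas 8 and 1(b) finish the proof. $\square$

## 7. Some observations

Theorem 2 shows that the rule of Goldfarb and Hao is not a fixed perturbation in disguise. Suppose that, for one generic length function on the complete network and for all capacities, the segments traced by that rule consisted of cheapest flows. Then $F$ would never have more than $nm$ slopes, which is false for large $n$. The labels of [8] count a backward arc as one step, just like a forward arc, whereas a linear objective must count it negatively.

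Our lower bounds concern the cost curve itself. They therefore apply to the successive shortest path method, and to any other method that visits each breakpoint of $F$. In particular, the order of choices in the smoothed analysis of [2] is essential. For uniform lengths on the complete network, capacities fixed in advance give $O(nm)$ augmentations in expectation. Capacities chosen after the lengths are seen can force $2^{\Omega(\sqrt{n\log n})}$ augmentations, and by Theorem 1 no more than $2^{O(\sqrt{n\log n})}$ pivots.

We have not determined whether some nonrandom lengths on the complete network achieve $2^{o(\sqrt{n\log n})}$ pivots. The proof of Theorem 2 establishes steadiness only while $\Phi\ge e^{-\Omega(k)}$, and matching the upper bound by this method would need it down to $\Phi=n^{-\Omega(k)}$.

Finally, our lower bounds use the complete network and give most of its arcs very small capacities. For networks with $m=O(n)$, Theorem 1(a) gives $2^{O(\sqrt n)}$ pivots. We do not know whether some family of sparse networks, such as expanders, forces this many pivots for every length function.
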